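\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\comp}{\mathbb{C}}
\newcommand{\PR}{\mathcal{P}(\mathbb{R})}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\MP}{\bm{\pi}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Homomorphisms of Free Additive Convolution\\ beyond Subordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

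\begin{abstract}
We study the semigroup of all probability measures on $\R$ under free additive convolution. Its weakly continuous real-valued homomorphisms correspond bijectively to the real entire functions that vanish at $0$ and are bounded on a double sector around the real axis. They separate points, whereas classical convolution has only the zero homomorphism. We then classify all endomorphisms of the semigroup, up to shifts and convolution powers, by an explicit derivative estimate on a kernel; no continuity is assumed. We deduce that a weakly continuous endomorphism which also respects Boolean or monotone convolution is a dilation followed by subordination by a Cauchy distribution or a point mass. We also construct an endomorphism sending the semicircle law to a Cauchy law, and a continuous semigroup of endomorphisms which does not come from subordination. The main tool is a L\'evy--Khintchine representation of an arbitrary probability measure, with a L\'evy measure on the upper half-plane.
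\end{abstract}

Mathematics Subject Classification 2020: 46L54, 60E07, 31A05

Keywords: Free convolution, free subordination, homomorphism, free cumulants, Green potential

\tableofcontents

\section{Introduction}

In \cite{AH16}, Arizmendi and Hasebe explained the homomorphism property of the Belinschi--Nica semigroup $\{\B_t\}_{t\ge0}$ \cite{BN08} through free subordination. In the additive setting their maps $\A_\sigma$, $\sigma\in\PR$, are defined by
\[
\sigma\boxplus\mu=\sigma\rhd\A_\sigma(\mu),\qquad\text{or equivalently}\qquad \phi_{\A_\sigma(\mu)}=\phi_\mu\circ F_\sigma .
\]
Here $\phi$ is the Voiculescu transform, $F$ is the reciprocal Cauchy transform and $\rhd$ is monotone convolution. Each $\A_\sigma$ is an \emph{endomorphism}, by which we always mean a map $T:\PR\to\PR$ with
\[
T(\mu\boxplus\nu)=T\mu\boxplus T\nu,\qquad \mu,\nu\in\PR .
\]
Subordination distributions were studied earlier in \cite{L07,N09}, and the multiplicative theory was extended to the whole line in \cite{AHK}.

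Dilations $\D_c$ and powers $\mu\mapsto\mu^{\boxplus t}$, $t\geq1$, are endomorphisms too. This paper asks what the other homomorphisms of $\boxplus$ are. On infinitely divisible laws one obtains many by transforming the L\'evy measure; see \cite{F18} for operations on this class. The difficulty is to decide which of them make sense for every probability measure.

We begin with real-valued homomorphisms. By a theorem of Hal\'asz, the only weakly continuous homomorphism $(\PR,\ast)\to(\R,+)$ is zero; see \cite{M99}, and \cite{FMT} for related results. Free convolution behaves in the opposite way. Let $\kappa_n$ denote the free cumulants.

\begin{theorem}\label{thm1}
Let $A(\xi)=\sum_{n\ge1}a_n\xi^n$ be an entire function with real coefficients which is bounded on $\{|\Im\xi|\le\varepsilon|\Re\xi|\}$ for some $\varepsilon>0$. Then there is a unique weakly continuous homomorphism $\chi:(\PR,\boxplus)\to(\R,+)$ such that
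\begin{equation}\label{chi}
\chi(\mu)=\sum_{n\ge1}a_n\kappa_n(\mu)\qquad\text{for compactly supported }\mu.
\end{equation}
Every weakly continuous homomorphism $(\PR,\boxplus)\to(\R,+)$ arises from exactly one such $A$. These homomorphisms separate the points of $\PR$.
\end{theorem}

For instance, $\sum_{n\ge1}(-1)^n\kappa_{2n}/n!$ extends to a weakly continuous function on $\PR$, although no single cumulant does.

We say that endomorphisms $T,T'$ \emph{differ by a shift} if $T'\mu=T\mu\boxplus\delta_{\chi(\mu)}$ for a real-valued homomorphism $\chi$. When $T$ and $T'$ are weakly continuous, so is $\chi$, and Theorem \ref{thm1} lists the possible shifts. It remains to describe endomorphisms up to shifts.

Let $\cone$ be the cone of functions on $\comp^+$ of the form
\begin{equation}\label{cone}
u(z)=\int_\R\frac{\tau(ds)}{|z-s|^2},\qquad \tau\geq0,\quad \int_\R\frac{\tau(ds)}{1+s^2}<\infty .
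\end{equation}
A \emph{kernel} is a function $P$ on $\R\times\comp^+$ such that $P(x,\cdot)\in\cone$ for every $x$ and $\sup_x(1+x^2)P(x,i)<\infty$. Let $\|P\|$ be the least $C\ge0$ such that
\begin{equation}\label{estimate}
|\partial_x^nP(x,z)|\le n!\,C^n\,P(x,z)^{1+n/2},\qquad n\ge1,\ x\in\R,\ z\in\comp^+ .
\end{equation}
We put $\|P\|=\infty$ if $P$ is not smooth in $x$ or if there is no such $C$. Note that $\|tP\|=\|P\|/\sqrt t$ for $t>0$.

For $x\in\R$, let $\p_x$ be the law with $\phi_{\p_x}(z)=1/(z-x)$. It is the standard semicircle law if $x=0$, and a standardized free Poisson law otherwise. If $T$ is an endomorphism, then $T\p_x$ is freely infinitely divisible, and we define the \emph{symbol} of $T$ by
\[
P_T(x,z)=-\frac{\Im\phi_{T\p_x}(z)}{\Im z},\qquad x\in\R,\ z\in\comp^+ .
\]

\begin{theorem}\label{thm2}
\begin{enumerate}[\rm(1)]
\item The symbol of any endomorphism $T$, continuous or not, is a kernel with $\|P_T\|\le40$.
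\item Two endomorphisms have the same symbol if and only if they differ by a shift.
\item Every kernel with $\|P\|\le1/9$ is the symbol of a weakly continuous endomorphism.
\item Every endomorphism differs by a shift from a weakly continuous one.
\end{enumerate}
\end{theorem}

The endomorphism is recovered from its symbol, up to a shift, by the integral formula (\ref{formula}) below. Since $\mu\mapsto(T\mu)^{\boxplus t}$ has symbol $tP_T$, we obtain a classification up to shifts and convolution powers.

\begin{corollary}
Let $P$ be a kernel. Then $tP$ is the symbol of an endomorphism for some $t>0$ if and only if $\|P\|<\infty$. It is a symbol when $t\ge81\|P\|^2$, and it is not when $0<t<\|P\|^2/1600$.
\end{corollary}

Thus the critical power is determined within universal factors. We do not determine its exact value.

Let $\A_{a,b}$ denote subordination by the Cauchy distribution with location $a\in\R$ and scale $b\geq0$, understood as $\delta_a$ if $b=0$. It was shown in \cite{AH16} that $\A_{a,b}$ is also a homomorphism for Boolean convolution $\uplus$ and for $\rhd$. Our classification yields a converse, and it also identifies the automorphisms.

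\begin{theorem}\label{thm3}
\begin{enumerate}[\rm(1)]
\item Every bijective endomorphism differs by a shift from $\A_{a,0}\circ\D_c$ for some $a\in\R$ and $c\neq0$.
\item For a weakly continuous endomorphism $T$ the following are equivalent:
\begin{enumerate}[\rm(a)]
\item $T$ is a homomorphism for $\uplus$;
\item $T$ is a homomorphism for $\rhd$;
\item $T$ commutes with the Boolean-to-free Bercovici--Pata map $\B_1$;
\item $T=\A_{a,b}\circ\D_c$ for some $a,c\in\R$ and $b\ge0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Without such extra assumptions, subordination does not account for all endomorphisms, nor for all one-parameter semigroups of them. Note that subordination maps, dilations, powers and shifts all preserve finiteness of the variance.

\begin{theorem}\label{thm4}
\begin{enumerate}[\rm(1)]
\item For each $\alpha\in(0,1]$ there is a weakly continuous endomorphism which, for every $\beta\in(0,2]$, maps nondegenerate symmetric free $\beta$-stable laws to nondegenerate symmetric free $\alpha\beta$-stable laws. For $\alpha=1/2$ it maps the semicircle law to a Cauchy law.
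\item There is a composition semigroup $\{T_t\}_{t\ge0}$ of endomorphisms, with $T_0=\mathrm{id}$ and $(t,\mu)\mapsto T_t\mu$ weakly continuous, such that no $T_t$ with $t>0$ is a finite composition of subordination maps, dilations and free convolution powers, even up to a shift.
\end{enumerate}
\end{theorem}

On the half-line, homomorphisms that change the stability index were found in \cite{AH16b}: they are the maps $\mu\mapsto\mu^{\boxtimes1/\alpha}\boxtimes\mathbf f_\alpha^+$, with $\mathbf f_\alpha^+$ a positive free stable law. Part (1) is modelled on them.

The proofs rest on the observation that $-\Im\phi_\mu(z)$, truncated at $\frac12\Im z$, is a Green potential for every $\mu$. Its Riesz measure serves as a L\'evy measure. The use of $-\Im\phi_\mu$ as a locally defined additive functional goes back to Chistyakov and G\"otze \cite{CG11} and Williams \cite{W12}. We also need to know that small perturbations of an infinitely divisible Voiculescu transform are Voiculescu transforms. This phenomenon was discovered by Bercovici and Voiculescu \cite{BV95} for the semicircle law, and by Benaych-Georges \cite{BG05} for the free Poisson law. We prove a version with universal constants for all infinitely divisible laws.

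Section \ref{sec2} contains background, and Section \ref{sec3} develops the two tools just described. Theorems \ref{thm1} and \ref{thm2} are proved in Sections \ref{sec4} and \ref{sec5}, the latter followed by examples. Sections \ref{sec6} and \ref{sec7} contain the proofs of Theorems \ref{thm3} and \ref{thm4}.

\section{Preliminaries}\label{sec2}
\subsection{Notations}
\begin{enumerate}[\rm(1)]
\item $\PR$ carries the weak topology, and $\D_c\mu$ is the image of $\mu$ under $x\mapsto cx$.
\item For points named $z$ and $w$ we write $y=\Im z$ and $w=x+iv$.
\item $\Gamma_{\lambda,M}=\{z:|\Re z|<\lambda y,\ y>M\}$. A statement holds \emph{near infinity} if it holds on some $\Gamma_{1,M}$. Functions that agree near infinity define the same \emph{germ}.
\item An \emph{upper domain} is an open subset of $\comp^+$ which is stable under upward translations and contains some $\Gamma_{1,M}$. Upper domains are connected and simply connected, and a finite intersection of them is again one.
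\item For a holomorphic function $g$ on a subset of $\comp^+$, we put $I[g](z)=-\Im g(z)/y$.
\item If $g$ is holomorphic near the segment $[\bar w,w]$, its mean over this segment is
\begin{equation}\label{mean}
\langle g\rangle(w)=\frac12\int_{-1}^1g(x+isv)\,ds=\sum_{k\ge0}\frac{(-1)^kv^{2k}}{(2k+1)!}\,g^{(2k)}(x).
\end{equation}
The series is valid when $v$ is less than the radius of convergence of $g$ at $x$.
\item We put $e_x(z)=|z-x|^{-2}$ and $e_{x,n}=\partial_x^ne_x/n!=I[(z-x)^{-n-1}]$. Since $|\sin(n+1)\theta|\le(n+1)|\sin\theta|$,
\begin{equation}\label{exn}
|e_{x,n}(z)|\le(n+1)|z-x|^{-n}e_x(z).
\end{equation}
\end{enumerate}

\subsection{Additive convolutions}
Let $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$, $F_\mu=1/G_\mu$ and $K_\mu(z)=z-F_\mu(z)$. We use the following facts from \cite{BV93}. A holomorphic self-map $F$ of $\comp^+$ equals some $F_\mu$ if and only if $F(iy)/(iy)\to1$ as $y\to\infty$; this limit always equals $\inf_z\Im F(z)/y$. In each cone, $K_\mu(z)=o(z)$ as $z\to\infty$, uniformly over tight families. The Voiculescu transform $\phi_\mu=F_\mu^{-1}-\mathrm{id}$ is defined near infinity, determines $\mu$, and satisfies $\phi_{\mu\boxplus\nu}=\phi_\mu+\phi_\nu$. The operation $\boxplus$ is weakly continuous. If $\mu$ has compact support, then $\phi_\mu(z)=\sum_{n\ge1}\kappa_n(\mu)z^{1-n}$ for large $|z|$.

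For every $\zeta\in\comp^+$ there are $\omega_1,\omega_2\in\comp^+$ with
\begin{equation}\label{subord}
F_{\mu\boxplus\nu}(\zeta)=F_\mu(\omega_1)=F_\nu(\omega_2)=\omega_1+\omega_2-\zeta ;
\end{equation}
see \cite{BB07,CG11}. The power $\mu^{\boxplus t}$, with Voiculescu transform $t\phi_\mu$, exists for $t\ge1$ and is continuous in $t$ \cite{BB05}. Boolean and monotone convolutions are given by $K_{\mu\uplus\nu}=K_\mu+K_\nu$ and $F_{\mu\rhd\nu}=F_\mu\circ F_\nu$. The map $\B_1$ satisfies \cite{BN08,AH16}
\begin{equation}\label{BP}
\phi_{\B_1\mu}=K_\mu,\qquad \mu\boxplus\mu=\B_1\mu\uplus\B_1\mu=\mu\rhd\B_1\mu .
\end{equation}

\subsection{Infinitely divisible laws}
Let $\mathcal N$ be the set of holomorphic $f:\comp^+\to\comp$ with $\Im f\le0$ and $f(iy)=o(y)$. It contains every $K_\mu$, and it is exactly the set of Voiculescu transforms of freely infinitely divisible laws \cite{BV93}. Besides $\p_x$, we use the free Poisson law $\MP_x$ with $\kappa_n(\MP_x)=x^n$, so that
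\[
\phi_{\MP_x}(z)=\frac{xz}{z-x}=x+x^2\phi_{\p_x}(z).
\]

By the Nevanlinna representation, $\cone=\{I[f]:f\in\mathcal N\}$. Equivalently, $\cone$ consists of the functions $u\ge0$ such that $yu$ is harmonic and $u(iy)\to0$. Each $u\in\cone$ is nonincreasing in $y$, and $\{u<c\}$ is an upper domain for $c>0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{lip}
|f(z)-f(z')|^2\le I[f](z)\,I[f](z')\,|z-z'|^2,\qquad |f'|\le I[f],\qquad f\in\mathcal N .
\end{equation}
If $|z-x|\le cv$, then $|s-z|\le|s-x|+cv\le\sqrt{1+c^2}\,|s-w|$ for real $s$. Hence
\begin{equation}\label{harnack}
u(w)\le(1+c^2)\,u(z)\qquad\text{if }u\in\cone,\ z,w\in\comp^+\text{ and }|z-x|\le cv .
\end{equation}

\section{A L\'evy--Khintchine representation for all measures}\label{sec3}

\subsection{A domain for the Voiculescu transform}
Let $k_\mu=I[K_\mu]$, so that $\Im F_\mu(\omega)=(1+k_\mu(\omega))\Im\omega$. By (\ref{lip}), $F_\mu$ is injective on $\{k_\mu<1\}$. On the open set
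\[
\Omega_\mu=\{F_\mu(\omega):\omega\in\comp^+,\ k_\mu(\omega)<1\}
\]
we may therefore define a holomorphic function by $\phi_\mu(F_\mu(\omega))=K_\mu(\omega)$. The proof below shows that it agrees near infinity with the Voiculescu transform. We have $I[\phi_\mu](F_\mu(\omega))=k_\mu(\omega)/(1+k_\mu(\omega))<1/2$. Put
\[
u_\mu=I[\phi_\mu]\ \text{ on }\Omega_\mu,\qquad u_\mu=\tfrac12\ \text{ on }\comp^+\setminus\Omega_\mu .
\]
Two measures are translates of each other if and only if their functions $u_\mu$ have the same germ.

\begin{lemma}\label{domain}
\begin{enumerate}[\rm(1)]
\item Let $\mu_n\to\mu$. For all $\lambda,\varepsilon>0$ there is $M$ such that, for every $n$, $\Gamma_{\lambda,M}\subset\Omega_{\mu_n}$ and $|\phi_{\mu_n}|\le\varepsilon y$ on $\Gamma_{\lambda,M}$. If $z_n\to z\in\comp^+$, then $u_{\mu_n}(z_n)\to u_\mu(z)$; if moreover $z\in\Omega_\mu$, then $\phi_{\mu_n}(z_n)\to\phi_\mu(z)$.
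\item The function $u_\mu$ is nonincreasing in $y$, and $\Omega_\mu$ is an upper domain.
\item We have $u_{\mu\boxplus\nu}=\min\{u_\mu+u_\nu,\frac12\}$, and $\phi_{\mu\boxplus\nu}=\phi_\mu+\phi_\nu$ on $\Omega_{\mu\boxplus\nu}$.
\item Let $B$ be a disc contained in $\Omega_\mu$ and in every $\Omega_{\mu_n}$. If $\phi_{\mu_n}\to\phi_\mu$ pointwise on $B$, then $\mu_n\to\mu$. If $u_{\mu_n}\to u_\mu$ pointwise on $B$, then suitable translates of $\mu_n$ converge to $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may assume $\varepsilon<1/2$. If $M$ is large and $z\in\Gamma_{\lambda,M}$, then $|K_{\mu_n}(\omega)|<\varepsilon y$ on the circle $|\omega-z|=\varepsilon y$. By Rouch\'e's theorem $F_{\mu_n}(\omega)=z$ has a solution inside the circle. It satisfies $\Im\omega>y/2$, which proves the first assertion.

For $z\in\Omega_\mu$ the remaining assertions follow from Hurwitz's theorem. Suppose next that $u_{\mu_n}(z_n)\le c<1/2$ along a subsequence. Then $z_n=F_{\mu_n}(\omega_n)$ with $\Im\omega_n\ge(1-c)\Im z_n$. Since $G_{\mu_n}(\omega_n)=1/z_n$ stays away from $0$, tightness shows that $(\omega_n)$ is bounded. A limit point $\omega$ satisfies $F_\mu(\omega)=z$ and $\Im\omega>y/2$, so $z\in\Omega_\mu$. Hence $u_{\mu_n}(z_n)\to1/2$ when $z\notin\Omega_\mu$.

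(2) Let $z=F_\mu(\omega)$ with $k=k_\mu(\omega)<1$. Since $|F_\mu'(\omega)-1|\le k$,
\[
y\,\partial_yu_\mu(z)=-\Re\phi_\mu'(z)-u_\mu(z)=\frac1{1+k}-\Re\frac1{F_\mu'(\omega)}\le0 .
\]
As $u_\mu$ is continuous and equals its upper bound $1/2$ off $\Omega_\mu$, the claim follows.

(3) Let $z=F_{\mu\boxplus\nu}(\zeta)$ with $\Im\zeta>y/2$. By (\ref{subord}), $\zeta-z=(\omega_1-z)+(\omega_2-z)$, and both summands have nonpositive imaginary part. Thus $\Im\omega_j>y/2$, so $z\in\Omega_\mu\cap\Omega_\nu$ and $\phi_{\mu\boxplus\nu}(z)=\phi_\mu(z)+\phi_\nu(z)$. Consequently $\Omega_{\mu\boxplus\nu}$ is a nonempty open subset of the upper domain $\{u_\mu+u_\nu<1/2\}$. It is relatively closed by the continuity of $u_{\mu\boxplus\nu}$, so the two sets coincide.

(4) We have $G_{\mu_n}(z+\phi_{\mu_n}(z))=1/z$ on $B$, and Cauchy transforms are locally equicontinuous. Hence $G_{\mu_n}\to G_\mu$ on the open set $(\mathrm{id}+\phi_\mu)(B)$, which gives $\mu_n\to\mu$. In the second case the bounded harmonic functions $yu_{\mu_n}$ converge locally uniformly on $B$. Therefore $\phi_{\mu_n}+c_n\to\phi_\mu$ for suitable real $c_n$.
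\end{proof}

\subsection{The complex L\'evy measure}
For $z,w\in\comp^+$ put
\begin{equation}\label{N}
N(z,w)=\frac1{2yv}\log\left|\frac{z-\bar w}{z-w}\right|=\frac12\int_{-1}^1\frac{ds}{|z-x|^2+v^2-2yvs}.
\end{equation}
The last expression extends $N$ to real $w$, with $N(z,x)=e_x(z)$, and shows that
\begin{equation}\label{Nbounds}
|z-\bar w|^{-2}\le N(z,w)\le|z-w|^{-2}.
\end{equation}
Off the segment $[\bar w,w]$, the function $N(\cdot,w)$ is obtained by applying $I$ to $\langle(z-\xi)^{-1}\rangle(w)=\frac1{2iv}\log\frac{z-\bar w}{z-w}$, where the mean is taken in $\xi$. In particular
\begin{equation}\label{Nseries}
N(z,w)=\sum_{k\ge0}\frac{(-1)^kv^{2k}}{2k+1}\,e_{x,2k}(z),\qquad|z-x|>v .
\end{equation}

We use the Riesz--Herglotz theorem \cite{AG01}: a nonnegative superharmonic function on $\comp^+$ is, in a unique way, the sum of a nonnegative multiple of $y$, the Poisson integral of a positive measure on $\R$, and the Green potential of a positive measure on $\comp^+$. The last measure vanishes on open sets where the function is harmonic.

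\begin{lemma}\label{riesz}
Let $c>0$ and let $U:\comp^+\to[0,c]$ be continuous. Suppose that $yU$ is harmonic on $\{U<c\}$ and that $U(iy)\to0$ as $y\to\infty$. Then $U=\int N(\cdot,w)\,m(dw)$ for a unique positive measure $m$ on $\comp^+\cup\R$, and $m$ is carried by $\{U=c\}$.
\end{lemma}

\begin{proof}
Where $U=c$, the function $yU$ touches its harmonic majorant $cy$, so it satisfies the super-mean value inequality. Thus $yU$ is superharmonic. Its Poisson part vanishes because $yU\le cy$, and its linear part vanishes because $U(iy)\to0$. Finally, $yN(\cdot,w)$ is a multiple of the Green function if $v>0$, and of the Poisson kernel if $v=0$.
\end{proof}

Applying this to $u_\mu$, we obtain for every $\mu\in\PR$ a positive measure $m_\mu$ with
\begin{equation}\label{LK}
u_\mu(z)=\int N(z,w)\,m_\mu(dw),\qquad z\in\comp^+ .
\end{equation}
We call it the \emph{complex L\'evy measure} of $\mu$. Its support, taken in $\comp^+\cup\R$, does not meet $\Omega_\mu$. By Lemma \ref{domain}(1), for each $\varepsilon>0$ there is $M$ with
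\begin{equation}\label{support}
\supp m_\mu\subset\{w:v\le\max(M,\varepsilon|x|)\},
\end{equation}
and $M$ can be chosen uniformly along a convergent sequence of measures.

\begin{proposition}\label{levy}
\begin{enumerate}[\rm(1)]
\item The function $\hat u_\mu=\int e_x\,m_\mu(dw)$ belongs to $\cone$, and $u_\mu\le3\hat u_\mu$. In particular, $\hat u_\mu\ge1/6$ on $\comp^+\cap\supp m_\mu$.
\item If $\mu_n\to\mu$, then the finite measures $|w+i|^{-2}m_{\mu_n}(dw)$ converge weakly to $|w+i|^{-2}m_\mu(dw)$ on $\comp^+\cup\R$.
\item If $\mu$ has compact support, then so does $m_\mu$, and $\int\langle\xi^n\rangle\,dm_\mu=\kappa_{n+2}(\mu)$ for $n\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By (\ref{Nbounds}), $\int|w+i|^{-2}dm_\mu\le u_\mu(i)\le1/2$. Together with (\ref{support}) this gives $\hat u_\mu\in\cone$. Let $z=a+iy$. By Lemma \ref{domain}(2),
\[
u_\mu(z)\le\frac3{y^3}\int_0^yt^2u_\mu(a+it)\,dt=\int\left(\frac3{y^3}\int_0^yt^2N(a+it,w)\,dt\right)m_\mu(dw).
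\]
By (\ref{N}), the expression in parentheses is the mean of $Y\mapsto((a-x)^2+|Y-V|^2)^{-1}$ over the ball $\{|Y|<y\}\subset\R^3$, where $V\in\R^3$ has length $v$. The mean of a radially decreasing function over a ball is largest when the two are concentric. The expression is therefore at most
\[
\frac3{y^3}\int_0^y\frac{t^2\,dt}{(a-x)^2+t^2}\le\frac3{(a-x)^2+y^2}=3e_x(z).
\]

(2) The total masses are at most $1/2$. If $|w|\ge R$, then $|w+i|^{-2}\le4|w+iR|^{-2}\le4N(iR,w)$. So the mass of $\{|w|\ge R\}$ is at most $4u_{\mu_n}(iR)$, and the sequence is tight by Lemma \ref{domain}(1). Let $|w+i|^{-2}m$ be a limit point. For $\varphi\in C_c(\comp^+)$, the integral of $N(\cdot,w)\varphi$ with respect to area is continuous in $w$ and is $O(|w|^{-2})$. Hence $\int N(\cdot,w)\,dm=u_\mu$ almost everywhere. After multiplication by $y$ both sides are superharmonic, so they agree everywhere, and $m=m_\mu$.

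(3) The Laurent series of $\phi_\mu$ and (\ref{exn}) show that $\Omega_\mu$ contains all $z\in\comp^+$ of large modulus. Thus $m_\mu$ has compact support. For such $z$,
\[
\phi_\mu(z)-\kappa_1(\mu)=\int\langle(z-\xi)^{-1}\rangle\,dm_\mu ,
\]
since both sides vanish at infinity and have the same imaginary part by (\ref{LK}). Now compare coefficients.
\end{proof}

\subsection{Perturbation of infinitely divisible laws}

\begin{proposition}\label{perturb}
Let $u\in\cone$, and let $g$ be holomorphic on $D=\{u<4\}$ with $|I[g]-u|\le u/5$. Then there is $\nu\in\PR$ such that $\Omega_\nu=\{z\in D:I[g](z)<1/2\}$ and $\phi_\nu=g$ on $\Omega_\nu$.
\end{proposition}

\begin{proof}
If $u=0$, then $g$ is a real constant and $\nu$ is a point mass. Assume $u>0$. Put $U=\min\{I[g],16/5\}$ on $D$ and $U=16/5$ off $D$. Since $I[g]\ge4u/5$, this function is continuous. By Lemma \ref{riesz}, $U=\int N(\cdot,w)\,m(dw)$, where $m\ne0$ is carried by $\{U=16/5\}$. On this set $u\ge8/3$.

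Suppose that $U(z)\le1$. Then $2u(z)\le5/2<8/3$, so (\ref{harnack}) gives $|z-x|>v$ for $m$-almost every $w$. Put $d=|z-x|^2+v^2>2v^2$. Jensen's inequality in (\ref{N}) gives $N\ge1/d$, and hence
\[
y\,\partial_yN=\partial_y(yN)-N\le\frac{d-2y^2}{d^2-4y^2v^2}-\frac1d=\frac{2y^2(2v^2-d)}{d(d^2-4y^2v^2)}<0 .
\]
We may differentiate under the integral, because the functions $yN(\cdot,w)$ are positive and harmonic in a common neighborhood of $z$. Thus $\partial_yU<0$ wherever $U\le1$.

Since $U\to0$ up each vertical line, there is $b:\R\to[0,\infty)$ with
\[
E:=\{U<1\}=\{y>b(\Re z)\},\qquad\{U>1\}=\{0<y<b(\Re z)\}.
\]
Both sets are open, so $b$ is continuous and $E$ is a Jordan domain in the Riemann sphere. As in \cite{B97,BB05}, we invert $H=\mathrm{id}+g$ on the region above the graph. The function $\Im H=y(1-U)$ is positive on $E$ and tends to $0$ at every finite boundary point. By Carath\'eodory's theorem there is a conformal map $\Phi:\comp^+\to E$ which extends to a homeomorphism of the closures fixing $\infty$. The positive harmonic function $\Im H\circ\Phi$ vanishes on $\R$, so it is a multiple of $y$. Hence $H\circ\Phi$ is a real affine map, and $H:E\to\comp^+$ is bijective.

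The inverse $F$ of $H$ satisfies $\Im F(\omega)/\Im\omega=1/(1-U(F(\omega)))$. The infimum of this quotient is $1$, so $F=F_\nu$ for some $\nu\in\PR$. The same identity gives the stated $\Omega_\nu$ and $\phi_\nu$.
\end{proof}

In particular, $u_\rho=\min\{I[\phi_\rho],1/2\}$ when $\rho$ is freely infinitely divisible.

\section{The main results: Real-valued case}\label{sec4}

\subsection{Homomorphisms given by contour integrals}
Let $g$ be entire, with $g(w)=O(|w|^{-3})$ on $\{|\Im w|\le\frac34|\Re w|\}$. For large $R$ put
\[
\chi_g(\mu)=\int_{\gamma_R}\phi_\mu(w)g(w)\,dw,\qquad\gamma_R(x)=x+i(R+|x|/2),\quad x\in\R .
\]
By Lemma \ref{domain}(1) and Cauchy's theorem, the integral converges and does not depend on large $R$. So $\chi_g$ is a complex-valued homomorphism. The same lemma and dominated convergence show that it is weakly continuous. Taking $g_0(w)=e^{-w^2}/\sqrt\pi$, we obtain a weakly continuous homomorphism
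\begin{equation}\label{ell}
\ell=\Re\chi_{g_0}\qquad\text{with}\qquad\ell(\delta_a)=a,\quad a\in\R .
\end{equation}
We will use $\ell$ to center measures that have no mean.

\subsection{Proof of Theorem \ref{thm1}}
Compactly supported measures are dense, so (\ref{chi}) determines $\chi$. It also determines $A$, since it implies $A(x)=\chi(\MP_x)$.

\medskip\noindent\emph{Step 1: separation of points.}
Suppose that $\chi_g(\mu)=\chi_g(\nu)$ for all $g$ as above. Fix a large $R$ and $y\ge2R$. On $\gamma_R$ we have $\Re(w^2+y^2)\ge y^2-\frac43R^2>0$. The entire functions
\[
g_s(w)=\left(\frac{1-e^{-s(w^2+y^2)}}{w-iy}\right)^3,\qquad s>0,
\]
have the required decay. By dominated convergence and Cauchy's formula, $\chi_{g_s}(\mu)\to\pi i\,\phi_\mu''(iy)$ as $s\to\infty$. So $\phi_\mu-\phi_\nu$ is affine, and being $o(z)$ it is constant. Using $g_0$ we see that the constant is $0$.

\medskip\noindent\emph{Step 2: every $\chi$ has the form (\ref{chi}) with $A$ entire.}
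The germs $\phi_\mu-\phi_\nu$ form a real vector space. A weakly continuous homomorphism $\chi$ induces an additive functional $\Lambda$ on this space, with $\Lambda(\phi_\mu)=\chi(\mu)$. It is real-linear because $t\mapsto\chi(\mu^{\boxplus t})$ is continuous on $[1,\infty)$.

For $r>0$, consider the real sequences $c=(c_n)_{n\ge0}$ with $\sum(n+1)|c_n|r^{-n}\le4r^2/5$. They form a compact set in the product topology. By (\ref{exn}) and Proposition \ref{perturb} with $u=4r^2e_0$, there are measures $\nu_c$ with
\[
\phi_{\nu_c}(z)=\frac{4r^2}z+\sum_{n\ge0}c_nz^{-n-1},\qquad\Omega_{\nu_c}\supset\{z\in\comp^+:|z|>4r\}.
\]
By Lemma \ref{domain}(4), $c\mapsto\chi(\nu_c)$ is continuous, and hence bounded. Put $a_n=\Lambda(z^{1-n})$ for $n\geq1$. Boundedness gives $|a_{n+2}|\le C_r(n+1)r^{-n}$ for every $r$, so $A(\xi)=\sum a_n\xi^n$ is entire. Continuity, applied to truncations of $c$, gives $\Lambda(\sum c_nz^{-n-1})=\sum c_na_{n+2}$. Every real sequence of at most exponential growth is covered by taking $r$ large. This proves (\ref{chi}).

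\medskip\noindent\emph{Step 3: $A$ is bounded on a double sector.}
For $x\neq0$ and $n\ge1$ let
\[
f_{x,n}(z)=\frac1{n!}\partial_x^n\phi_{\MP_x}(z)=\frac{z^2}{(z-x)^{n+1}}=\frac{x^2}{(z-x)^{n+1}}+\frac{2x}{(z-x)^n}+\frac1{(z-x)^{n-1}} .
\]
By Step 2, $\Lambda(f_{x,n})=A^{(n)}(x)/n!$. Let $0<\varepsilon<1/10$ and $u=I[4\varepsilon^2\phi_{\MP_x}]=4\varepsilon^2x^2e_x$. On $\{u<4\}=\{|z-x|>\varepsilon|x|\}$, inequality (\ref{exn}) gives
\[
|I[f_{x,n}]|\le4(n+1)(\varepsilon|x|)^{-n}x^2e_x .
\]
So Proposition \ref{perturb} provides measures $\nu_\pm$ with
\[
\phi_{\nu_\pm}=4\varepsilon^2\phi_{\MP_x}\pm\frac{\varepsilon^2(\varepsilon|x|)^n}{5(n+1)}f_{x,n}.
\]
On the disc $|z-i|<1/2$ we have $|z-x|\ge\frac12\sqrt{1+x^2}$. This disc therefore lies in $\Omega_{\nu_\pm}$, and $\phi_{\nu_\pm}=O(\varepsilon^2)$ on it, uniformly in $x$ and $n$. By Lemma \ref{domain}(4) and the continuity of $\chi$ at $\delta_0$, we can fix $\varepsilon$ such that $|\chi(\nu_\pm)|\le1$ for all $x$ and $n$. Then
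\[
|A(x)|\le\frac1{4\varepsilon^2},\qquad\frac{|A^{(n)}(x)|}{n!}\le\frac{5(n+1)}{\varepsilon^2(\varepsilon|x|)^n}.
\]
Summing the Taylor series, we see that $A$ is bounded on $\{|\Im\xi|\le\frac\varepsilon2|\Re\xi|\}$.

\medskip\noindent\emph{Step 4: existence.}
Let $A$ be as in the theorem, and let $A_\ell$ be the function attached to $\ell$ by Steps 2 and 3. Since $A_\ell'(0)=1$, the function $g(\xi)=(A(\xi)-a_1A_\ell(\xi))/\xi^2$ is entire, and it is $O(|\xi|^{-2})$ on a double sector. Define
\[
\chi(\mu)=a_1\ell(\mu)+\int\langle g\rangle\,dm_\mu .
\]
For small $\varepsilon$, the real continuous function $\langle g\rangle$ is $O(|w|^{-2})$ on the set in (\ref{support}). So $\chi$ is weakly continuous by Proposition \ref{levy}(2). It satisfies (\ref{chi}) by Proposition \ref{levy}(3). It is thus additive on compactly supported measures, and by density on $\PR$. \qed

\section{The main results: Endomorphism case}\label{sec5}

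\subsection{A comparison lemma}
Let $T$ be an endomorphism, not assumed continuous. It fixes the only idempotent $\delta_0$, and so it maps invertible elements, which are the point masses, to point masses. It also preserves infinite divisibility. Hence
\[
L(u_\mu-u_\nu)=u_{T\mu}-u_{T\nu}
\]
defines an additive map on the real vector space $\mathcal V$ of germs $u_\mu-u_\nu$. We have $L\cone\subset\cone$ and $Le_x=P_T(x,\cdot)$.

For $0\ne u\in\cone$, let $X_u$ be the space of real functions $q$ on $\{u<4\}$ such that $yq$ is harmonic and $\|q\|_u=\sup|q|/u$ is finite.

\begin{lemma}\label{compare}
We have $X_u\subset\mathcal V$, and $L$ is real-linear on $X_u$. For $q\in X_u$, the germ $yLq$ extends harmonically to $\{Lu<1/4\}$, and on this set
\[
|Lq|\le5\|q\|_u\,Lu .
\]
\end{lemma}

\begin{proof}
Let $\rho$ be infinitely divisible with $I[\phi_\rho]=u$, and assume first that $\|q\|_u\le1/5$. As $\{u<4\}$ is simply connected, Proposition \ref{perturb} gives $\nu_\pm$ with $u_{\nu_\pm}=u\pm q$ near infinity. Hence $q\in\mathcal V$ and $Lq=u_{T\nu_+}-Lu$.

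The measure $\nu_+\boxplus\nu_-$ is a translate of $\rho\boxplus\rho$. Applying $T$ and Lemma \ref{domain}(3), we get
\[
\min\{u_{T\nu_+}+u_{T\nu_-},\tfrac12\}=\min\{2Lu,\tfrac12\}.
\]
On $\{Lu<1/4\}$ we thus have $0\le u_{T\nu_+}\le2Lu<1/2$. So $yu_{T\nu_+}$ is harmonic there and $|Lq|\le Lu$. The general bound follows by rational scaling, and an additive map with this bound is real-linear.
\end{proof}

All these extensions are to upper domains, so they are unique and compatible with each other.

\subsection{Proof of Theorem \ref{thm2}}

\noindent\emph{Proof of (1).}
Write $P=P_T$. Suppose that $(1+x_n^2)P(x_n,i)\ge4^n$ for a sequence $(x_n)$. The function $u=\sum2^{-n}(1+x_n^2)e_{x_n}$ lies in $\cone$, and it stays in $\cone$ when one term is removed. Hence $Lu(i)\ge2^n$ for all $n$, which is absurd. So $P$ is a kernel.

Fix $x$ and $r>0$, and let $u=4r^2e_x$, so that $\{u<4\}=\{|z-x|>r\}$. By (\ref{exn}), $e_{x+\xi}=\sum\xi^ne_{x,n}$ with convergence in $X_u$ for $-r<\xi<r$. Lemma \ref{compare} shows that, if $16r^2P(x,z)<1$,
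\[
P(x+\xi,z)=\sum_{n\ge0}\xi^nLe_{x,n}(z),\qquad|Le_{x,n}(z)|\le5(n+1)r^{-n}P(x,z).
\]
So $P(\cdot,z)$ is real analytic. Letting $r$ increase to $\frac14P(x,z)^{-1/2}\in(0,\infty]$, we obtain for $n\geq1$
\[
\frac{|\partial_x^nP|}{n!}\le5(n+1)4^nP^{1+n/2}\le40^nP^{1+n/2}.
\]

\medskip\noindent\emph{Proof of (2).}
A shift does not change the symbol. Conversely, let $T,T'$ have the same symbol, with induced maps $L,L'$. We must show that $Lu_\mu=L'u_\mu$ for every $\mu$. The proof of (1) gives $Le_{x,n}=\partial_x^nP(x,\cdot)/n!=L'e_{x,n}$. The series (\ref{Nseries}) converges in $X_{4r^2e_x}$ when $r>v$. By Lemma \ref{compare},
\begin{equation}\label{agree}
LN(\cdot,w)=L'N(\cdot,w),\qquad w\in\comp^+\cup\R .
\end{equation}

Fix $\mu$. Choose a Borel function $\theta\ge1$ on $\R$ with $\theta(x)\to\infty$ as $|x|\to\infty$ and $\int\theta(x)(1+x^2)^{-1}m_\mu(dw)<\infty$. Put
\[
u=\frac4y+120\int\theta(x)e_x\,m_\mu(dw)\in\cone,\qquad D=\{u<4\}.
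\]
On $D$ we have $y>1$ and $\hat u_\mu<1/30$. By Proposition \ref{levy}(1), $D\subset\Omega_\mu$ and $u_\mu\in X_u$. The same proposition and (\ref{harnack}) with $c=2$ show that $|z-x|>2v$ for $z\in D$ and $w\in\supp m_\mu$. For these $z$ and $w$,
\[
|z-w|\ge|z-x|/2\ge1/2,\qquad N(z,w)\le4e_x(z).
\]

We claim that $u_\mu$ lies in the closed linear span in $X_u$ of the functions $N(\cdot,w)$, $w\in\supp m_\mu$. The part of the integral (\ref{LK}) over $\{|x|>R\}$ has norm at most $1/(30\inf_{|x|>R}\theta)$, which tends to $0$. The remaining set $S=\supp m_\mu\cap\{|x|\le R\}$ is compact. The function $yN(z,w)$ is continuous on $\overline D\times S$ and tends to $0$ uniformly as $z\to\infty$. Since $u\ge4/y$, the map $w\mapsto N(\cdot,w)$ is continuous from $S$ to $X_u$. So the integral over $S$ is a norm limit of Riemann sums, and the claim follows.

By Lemma \ref{compare}, for each $z$ in the upper domain $\{Lu+L'u<1/4\}$ the functional $q\mapsto(Lq-L'q)(z)$ is bounded on $X_u$. It vanishes at $u_\mu$ by (\ref{agree}) and the claim.

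\medskip\noindent\emph{Proof of (3).}
If $P=0$, take $T\mu=\delta_0$. Otherwise, (\ref{estimate}) with $n=1$ shows that $r_z(x)=P(x,z)^{-1/2}$ satisfies $|r_z'|\le1/18$ wherever it is finite. Since nonzero elements of $\cone$ have no zeros, $P>0$ everywhere. Also $P(\cdot,z)$ is real analytic, with radius of convergence at least $9r_z(x)$ at $x$.

\emph{Construction.} For $\mu\in\PR$ put
\[
W_\mu(z)=\int P(x,z)\,m_\mu(dw).
\]
Because $P$ is a kernel, the integral is finite, $yW_\mu$ is harmonic, and $W_\mu(iy)\to0$. So $W_\mu\in\cone$. Let $W_\mu(z)<4$, and let $w_0=x_0+iv_0\in\supp m_\mu$ with $v_0>0$. By the Lipschitz bound and the Cauchy--Schwarz inequality,
\[
r_z(x)^2\le\left(\frac{r_z(x_0)^2}{v_0^2}+\frac1{324}\right)|x-w_0|^2,\qquad x\in\R .
\]
Integrate the reciprocals against $m_\mu$ and use $\hat u_\mu(w_0)\ge1/6$. This gives $r_z(x_0)^2/v_0^2>\frac1{24}-\frac1{324}>\frac1{27}$. Thus
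\begin{equation}\label{Sz}
\supp m_\mu\subset S_z:=\{w:v^2P(x,z)\le27\}\qquad\text{whenever }W_\mu(z)<4 .
\end{equation}
For $w\in S_z$, the $k$-th term of the series (\ref{mean}) for $\langle P(\cdot,z)\rangle(w)$ has modulus at most $3^{-k}P(x,z)/(2k+1)$. Hence $\langle P(\cdot,z)\rangle$ is continuous on $S_z$ and differs from $P(x,z)$ by at most $P(x,z)/6$. On $\{W_\mu<4\}$ we can therefore define
\[
Q_\mu(z)=\int\langle P(\cdot,z)\rangle\,dm_\mu,\qquad\text{and we have}\qquad|Q_\mu-W_\mu|\le W_\mu/6 .
\]
Each $y\,\partial_x^nP(x,\cdot)$ is harmonic, by induction, as a locally bounded limit of difference quotients. By the bounds above and the mean value property, $yQ_\mu$ is harmonic. Proposition \ref{perturb} now gives a measure $T\mu$ such that
\[
\{W_\mu<2/5\}\subset\Omega_{T\mu},\qquad u_{T\mu}=Q_\mu\ \text{ on }\Omega_{T\mu}.
\]
It is unique up to translation, and we fix it by requiring $\ell(T\mu)=0$, with $\ell$ as in (\ref{ell}).

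\emph{Continuity.} Let $\mu_n\to\mu$. On the set in (\ref{support}), $P(x,z)=O(|w|^{-2})$ for each fixed $z$. By Proposition \ref{levy}(2), $W_{\mu_n}\to W_\mu$ pointwise, and hence locally uniformly. Choose a closed disc $B\subset\{W_\mu<2/5\}$. Then $B\subset\{W_{\mu_n}<2/5\}$ for large $n$. For $z\in B$, (\ref{Sz}) allows us to apply Proposition \ref{levy}(2) to $\langle P(\cdot,z)\rangle$, and we get $Q_{\mu_n}(z)\to Q_\mu(z)$. By Lemma \ref{domain}(4), $T\mu_n\boxplus\delta_{c_n}\to T\mu$ for some real $c_n$. Applying $\ell$ gives $c_n\to0$, so $T\mu_n\to T\mu$.

\emph{Additivity.} Let $\mu$ have compact support. For $z$ near infinity, $r_z(0)$ is so large that the Taylor series of $P(\cdot,z)$ at $0$ converges on a disc containing $\supp m_\mu$. Proposition \ref{levy}(3) then gives
\[
u_{T\mu}(z)=\sum_{n\ge0}\kappa_{n+2}(\mu)\frac{\partial_x^nP(0,z)}{n!}\qquad\text{near infinity}.
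\]
The right side is additive in $\mu$. In view of the normalization by $\ell$, it follows that $T(\mu\boxplus\nu)=T\mu\boxplus T\nu$ for compactly supported measures, and then for all measures by continuity. Since $\kappa_{n+2}(\p_x)=x^n$, the same formula shows that $P_T=P$.

\medskip\noindent\emph{Proof of (4).}
After a shift we may assume that $\ell(T\mu)=0$ for all $\mu$. Let $t=360^2$. By (1), $\|tP_T\|\le1/9$. By (2), $\mu\mapsto(T\mu)^{\boxplus t}$ is the continuous endomorphism constructed in (3) from the kernel $tP_T$. If $\mu_n\to\mu$, then parts (1) and (3) of Lemma \ref{domain} give $\phi_{T\mu_n}\to\phi_{T\mu}$ on a disc that lies in $\Omega_{T\mu}$ and, for large $n$, in $\Omega_{T\mu_n}$. Hence $T\mu_n\to T\mu$ by part (4) of that lemma. \qed

\medskip
The last argument also shows that every endomorphism $T$ satisfies, for every $\mu\in\PR$,
\begin{equation}\label{formula}
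-\frac{\Im\phi_{T\mu}(z)}{y}=\int\langle P_T(\cdot,z)\rangle(w)\,m_\mu(dw)\qquad\text{near infinity},
\end{equation}
where the mean is given by the convergent series in (\ref{mean}).

\subsection{Examples}

\begin{example}
Let $\Phi:\comp^+\to M_d(\comp)$ be holomorphic with $\Im\Phi(z)\ge y\,1_d$, and let $\zeta_1,\dots,\zeta_d$ be the eigenvalues of $\Phi(z)$. Then
\[
P(x,z)=-\frac1y\Im\operatorname{Tr}(\Phi(z)-x)^{-1}=\sum_{j=1}^d\frac{\Im\zeta_j}{y}\,e_x(\zeta_j)
\]
is a kernel. Since $\Im\zeta_j\ge y$, we have $e_x(\zeta_j)\le P(x,z)$, and (\ref{exn}) gives $\|P\|\le2$. For $d=1$ and $\Phi=F_\sigma$ this is the symbol of $\A_\sigma$. In every dimension $324P$ is a symbol. So, at the cost of a universal power, the subordination function may be replaced by the multivalued function $z\mapsto\{\zeta_j\}$.
\end{example}

\begin{example}
For $t>0$, the rule $\kappa_n\mapsto t\kappa_n/(n+1)$ is a homomorphism of compactly supported infinitely divisible laws; it averages the dilations by $s\in[0,1]$. An endomorphism extending it would have the symbol $P(x,z)=t\int_0^1s^2|z-sx|^{-2}ds$. By Theorem \ref{thm2}(1), $P(\cdot,z)^{-1/2}$ would be $20$-Lipschitz, and so would its limit on $(0,1)$ as $z\to1$. But this limit is asymptotic to $\sqrt{(1-x)/t}$ as $x\uparrow1$. Hence the rule does not extend to $\PR$ for any $t$.
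\end{example}

\section{Subordination by point masses and Cauchy distributions}\label{sec6}

Recall that $\phi_{\A_{a,b}\mu}(z)=\phi_\mu(z-a+ib)$. Thus $\A_{a,b}\circ\D_c$ sends $\delta_x$ to $\delta_{cx}$, and sends $\p_x$ to the law with Voiculescu transform
\begin{equation}\label{cauchy}
\frac{c^2}{z-a+ib-cx}.
\end{equation}

\subsection{Proof of Theorem \ref{thm3}(1)}
If $T$ is bijective, then $L$ is a linear bijection of $\cone$. It permutes the extreme rays, which are spanned by the $e_x$. So $P_T(x,z)=t(x)|z-g(x)|^{-2}$, where $t>0$ and $g$ is a bijection of $\R$. For every $y$, the function $|iy-g(x)|/\sqrt{t(x)}$ is $20$-Lipschitz in $x$. Dividing by $y$ and letting $y\to\infty$, we see that $t$ is constant.

Write $P=P_T$. By Theorem \ref{thm2}(1), $P(\cdot,z)$ extends holomorphically to $|\xi|<P(0,z)^{-1/2}/120$, where $|P(\xi,z)-P(0,z)|\le P(0,z)/2$. Take $z=s+iy$ with $s$ fixed. Then $(g-s)^2=t/P(\cdot,z)-y^2$ extends to the disc of radius $y/(120\sqrt t)$ and is $O(y^2)$ there as $y\to\infty$. Hence $(g-s)^2$ is a polynomial of degree at most $2$. Using $s=0$ and $s=1$, we conclude that $g(x)=cx+a$, with $c\ne0$.

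Composing $T$ with the inverse of $\A_{a,0}\circ\D_c$ gives a bijective endomorphism with symbol $\gamma e_x$ for some $\gamma>0$. Its inverse has symbol $e_x/\gamma$. If $\gamma\neq1$, Theorem \ref{thm2}(2) shows that one of the two differs by a shift from $\mu\mapsto\mu^{\boxplus p}$ with $p>1$. Then $\frac12(\delta_{-1}+\delta_1)$ is a translate of some $\mu^{\boxplus p}$. The measure $\mu$ has compact support, because $\phi_\mu$ is holomorphic at infinity. Its cumulants $\kappa_2=1/p$ and $\kappa_4=-1/p$ violate the moment inequality $\kappa_4\ge-\kappa_2^2$. So $\gamma=1$, and Theorem \ref{thm2}(2) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm3}(2)}
Condition (d) implies (a) and (b) by \cite{AH16}, as one sees from $F_{\A_{a,b}\mu}(z)=F_\mu(z-a+ib)+a-ib$. Each of (a) and (b) implies (c) by (\ref{BP}), since Boolean square roots are unique and $\rhd$ is left cancellative. Also (c) implies (a), because $\B_1$ is an injective homomorphism from $\uplus$ to $\boxplus$. It remains to deduce (d) from (a) and (c).

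By continuity, $T\delta_x=\delta_{cx}$ for some $c\in\R$, and $T(\rho^{\boxplus s})=(T\rho)^{\boxplus s}$ for infinitely divisible $\rho$ and $s\ge0$. Let $f=\phi_{T\p_0}$. The identity $\phi_{\mu\uplus\delta_x}(z)=\phi_\mu(z+x)+x$ shows that $\p_x\uplus\delta_x=\p_0\boxplus\delta_x$. Applying $T$, we get
\begin{equation}\label{translate}
\phi_{T\p_x}(z)=f(z-cx).
\end{equation}

Let $\sigma_s=\p_0^{\boxplus s}$ be the semicircle law of variance $s$. Then $\phi_{\B_1\sigma_s}=K_{\sigma_s}=s\int\phi_{\p_x}\,\sigma_s(dx)$. Approximating the integral by finite sums and using (c) and (\ref{translate}), we find
\[
K_{T\sigma_s}(z)=s\int f(z-cx)\,\sigma_s(dx)=sf(z)+\tfrac12s^2c^2f''(z)+o(s^2),\qquad s\to0 .
\]
On the other hand, $\phi_{T\sigma_s}=sf$, so
\[
K_{T\sigma_s}(z)=sf\bigl(z-K_{T\sigma_s}(z)\bigr)=sf(z)-s^2f(z)f'(z)+o(s^2).
\]
Hence $c^2f'+f^2$ is a constant $C$.

The law $\MP_x^{\boxplus\varepsilon}$ gives mass at least $1-\varepsilon$ to $0$, so it tends to $\delta_0$ as $\varepsilon\to0$, uniformly in $x$. By the continuity of $T$ and Lemma \ref{domain}(1), $\phi_{T\MP_x}(i)=cx+x^2f(i-cx)$ is bounded in $x$. If $c=0$, then $f(i)=0$ and so $f=0$. If $c\ne0$, then $f(i+t)=c^2/t+O(t^{-2})$ as $t\to\infty$. Thus $f'(i+t)\to C/c^2$, which forces $C=0$. Solving the differential equation gives $f(z)=c^2/(z-a+ib)$, where $b\ge0$ because $f$ has no pole in $\comp^+$.

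In both cases, by (\ref{cauchy}), $T$ agrees with some $\A_{a,b}\circ\D_c$ on all $\delta_x$ and $\p_x$, and hence on all $\MP_x$. By Theorem \ref{thm2}(2) the two maps differ by a continuous shift $\chi$. Since $\chi(\MP_x)=0$ for all $x$, Theorem \ref{thm1} gives $\chi=0$. \qed

\section{Examples beyond subordination}\label{sec7}

\subsection{Proof of Theorem \ref{thm4}(1)}
Write $-iz=re^{i\theta}$ with $|\theta|<\pi/2$, and put $\zeta=i(-iz)^\alpha\in\comp^+$. Define
\[
P(x,z)=\frac1y\Im\frac z{x^2+(-iz)^{2\alpha}}=\frac{x^2+b^2}{|x-\zeta|^2|x+\zeta|^2},\qquad b^2=r^{2\alpha}\frac{\cos((1-2\alpha)\theta)}{\cos\theta}\ge|\zeta|^2 .
\]
Then $yP(x,\cdot)$ is positive and harmonic, and $P(x,iy)=e_x(iy^\alpha)$. So $P$ is a kernel.

Let $d=\min|x\pm\zeta|$. From $|x-\zeta|^2+|x+\zeta|^2\le2(x^2+b^2)$ we get $d\le|x\pm ib|$ and $P(x,z)\ge1/(2d^2)$. The quotient $P(x+\xi,z)/P(x,z)$ is a product of six factors $(1+\xi/c_j)^{\pm1}$ with $|c_j|\ge d$. Its Taylor coefficients are dominated by those of $(1-\xi/d)^{-6}$, and hence by $(6/d)^n$. Thus $\|P\|\le6\sqrt2$.

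By Theorem \ref{thm2}(3), $tP$ is the symbol of a weakly continuous endomorphism $S$ for $t=81\cdot72$. By (\ref{formula}), (\ref{Nseries}) and (\ref{LK}), $u_{S\mu}(iy)=t\,u_\mu(iy^\alpha)$ for large $y$. Put $T\mu=S\mu\boxplus\D_{-1}S\mu$. This law is symmetric, so its Voiculescu transform is purely imaginary on the imaginary axis, and
\[
\phi_{T\mu}(iy)=2ti\,y^{1-\alpha}\Im\phi_\mu(iy^\alpha)\qquad\text{for large }y .
\]
The nondegenerate symmetric free $\beta$-stable laws are those with $\phi(iy)=-icy^{1-\beta}$, $c>0$ \cite{BV93}. The assertion follows. \qed

\subsection{Proof of Theorem \ref{thm4}(2)}
We twist the semigroup $\{\A_{0,t}\}_{t\geq0}$ by the weight $h(z)=\exp\bigl(\frac18(z+2i)^{-2}\bigr)$. We will construct $T_t\mu\in\PR$ such that
\begin{equation}\label{twist}
\phi_{T_t\mu}'(z)=\frac{h(z+it)}{h(z)}\,\phi_\mu'(z+it)\ \text{ near infinity},\qquad\lim_{y\to\infty}\bigl(\phi_{T_t\mu}(iy)-\phi_\mu(iy)\bigr)=0 .
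\end{equation}
These conditions determine $T_t\mu$ and are linear in $\phi_\mu$. If they hold for $T_s$ and $T_t$, then $T_s\circ T_t$ satisfies them at time $s+t$. To obtain a continuous semigroup of endomorphisms, it therefore suffices to prove existence and joint continuity for $0\le t\le1$.

For such $t$, the function $\beta(w)=h(w)/h(w-it)-1$ is holomorphic on $\comp^+$, and $|\beta(w)|\le\frac t2(1+\Im w)^{-3}$. Define, with integrals along vertical rays,
\[
E(\omega)=\int_{\omega+i\infty}^\omega\beta(F_\mu(\xi))K_\mu'(\xi)\,d\xi,\qquad J(w)=\int_{w+i\infty}^w\beta(\xi)\,d\xi .
\]
We have $\Im F_\mu(\xi)\ge\Im\xi$, and $|K_\mu'(\xi)|\le k_\mu(\xi)\le k_\mu(\omega)$ on the ray. Also, $K_\mu'=1-F_\mu'$ gives $E(\omega)=\int_{\omega+i\infty}^\omega\beta(F_\mu(\xi))\,d\xi-J(F_\mu(\omega))$. The two expressions for $E$ yield
\begin{equation}\label{E}
|E(\omega)|\le\frac t4k_\mu(\omega),\qquad|E(\omega)|\le\frac t2 .
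\end{equation}

By the second bound, $E-it=\phi_\rho$ for an infinitely divisible law $\rho$. For $\zeta\in\comp^+$ let $\omega=F_\rho(\zeta)$. Then $\omega+E(\omega)-it=\zeta$, so $\Im\omega>t/2$. The first bound in (\ref{E}) now gives $|E(\omega)|\le-\frac12\Im K_\mu(\omega)$. Consequently
\[
F(\zeta):=F_\mu(F_\rho(\zeta))-it=\zeta-K_\mu(\omega)-E(\omega)
\]
maps $\comp^+$ into itself, and $F(iy)/(iy)\to1$. Define $T_t\mu$ by $F_{T_t\mu}=F$. Near infinity,
\[
\phi_{T_t\mu}(z)=(K_\mu+E)\bigl(F_\mu^{-1}(z+it)\bigr)=\phi_\mu(z+it)+E\bigl(F_\mu^{-1}(z+it)\bigr).
\]
Differentiation gives the first condition in (\ref{twist}). The second follows from (\ref{E}) and $\phi_\mu'(iy)\to0$. By dominated convergence, $E$ depends continuously on $(t,\mu)$. Hence so do $\rho$, $F$ and $T_t\mu$.

Finally, a finite composition of subordination maps, dilations and powers, followed by a shift, sends $\p_x$ to a law with Voiculescu transform $a(x)+s/(\Phi(z)-cx)$. Here $\Phi$ is holomorphic, and $s$, $c$, $\Phi$ do not depend on $x$. If $T_t$ had this form, then (\ref{twist}) would give
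\[
\frac{s\,\Phi'(z)}{(\Phi(z)-cx)^2}=\frac{h(z+it)}{h(z)\,(z+it-x)^2},\qquad x\in\R .
\]
Comparing the two sides as rational functions of $x$, we get $c\neq0$ and $\Phi(z)=c(z+it)$. So $h(z+it)/h(z)=s/c$ would be constant, which is false for $t>0$. \qed

\begin{thebibliography}{99}

\bibitem{AH16} O. Arizmendi and T. Hasebe, Free subordination and Belinschi--Nica semigroup, Complex Anal. Oper. Theory 10 (2016), 581--603. arXiv:1408.5983.

\bibitem{AH16b} O. Arizmendi and T. Hasebe, Classical scale mixtures of Boolean stable laws, Trans. Amer. Math. Soc. 368 (2016), 4873--4905.

\bibitem{AHK} O. Arizmendi, T. Hasebe and Y. Kitagawa, Free multiplicative convolution with an arbitrary measure on the real line, arXiv:2503.14992.

\bibitem{AG01} D. H. Armitage and S. J. Gardiner, \emph{Classical Potential Theory}, Springer, London, 2001.

\bibitem{BB05} S. T. Belinschi and H. Bercovici, Partially defined semigroups relative to multiplicative free convolution, Int. Math. Res. Not. 2005, no. 2, 65--101.

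\bibitem{BB07} S. T. Belinschi and H. Bercovici, A new approach to subordination results in free probability, J. Anal. Math. 101 (2007), 357--365.

\bibitem{BN08} S. T. Belinschi and A. Nica, On a remarkable semigroup of homomorphisms with respect to free multiplicative convolution, Indiana Univ. Math. J. 57 (2008), 1679--1713.

\bibitem{BG05} F. Benaych-Georges, Failure of the Raikov theorem for free random variables, S\'eminaire de Probabilit\'es XXXVIII, Lecture Notes in Math. 1857, Springer, 2005. arXiv:math/0406079.

\bibitem{BV93} H. Bercovici and D. Voiculescu, Free convolution of measures with unbounded support, Indiana Univ. Math. J. 42 (1993), 733--773.

\bibitem{BV95} H. Bercovici and D. Voiculescu, Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables, Probab. Theory Related Fields 103 (1995), 215--222.

\bibitem{B97} P. Biane, On the free convolution with a semi-circular distribution, Indiana Univ. Math. J. 46 (1997), 705--718.

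\bibitem{CG11} G. P. Chistyakov and F. G\"otze, The arithmetic of distributions in free probability theory, Cent. Eur. J. Math. 9 (2011), 997--1050.

\bibitem{F18} R. M. Friedrich, Generalised operations in free harmonic analysis, arXiv:1803.03506.

\bibitem{FMT} T. Fritz, X. Mu and O. Tamuz, Monotone additive statistics on heavy-tailed convolution semigroups, arXiv:1912.01733.

\bibitem{L07} R. Lenczewski, Decompositions of the free additive convolution, J. Funct. Anal. 246 (2007), 330--365.

\bibitem{M99} L. Mattner, What are cumulants?, Doc. Math. 4 (1999), 601--622.

\bibitem{N09} A. Nica, Multi-variable subordination distributions for free additive convolution, J. Funct. Anal. 257 (2009), 428--463.

\bibitem{W12} J. D. Williams, A Khintchine decomposition for free probability, Ann. Probab. 40 (2012), 2236--2263.

\end{thebibliography}
\end{document}
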